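# THE SAMPLE COMPLEXITY OF MEASURING AND DETECTING INFLUENCE IN MULTI-AGENT REINFORCEMENT LEARNING

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how long a multi-agent system must be observed before the influence of one agent on another can be measured. Consider one trajectory of an average reward environment with $S$ states, $A$ joint actions and mixing time $\tau$, and put $\ell=\min\{S,\sqrt\tau\}$. If the influencing agent plays each of its actions with constant probability, then $\tau S(A+\ell)/\varepsilon^2$ steps are necessary and sufficient, up to logarithmic factors, to estimate its total impact measurement within $\varepsilon$. The same rate holds for the state impact measurement and for the advantage function in the on-policy $L^1$ norm. Hence the optimal exponent of the mixing time is $3/2$, whereas it is $3$ for the state-action function from which these quantities are defined. At high accuracy we also determine the cost of deciding whether there is any influence. It is $\tau\sqrt S(\sqrt A+\ell^{3/2})/\varepsilon^2$, so the exponent becomes $7/4$. The bounds need no simulator, no reversibility and no lower bound on the stationary probabilities.

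## 1 Introduction

In multi-agent reinforcement learning (MARL), knowing which agents matter to which others decides who has to coordinate or communicate. Anonymous (n.d.) proposed to quantify this by the *total impact measurement* (TIM) and the *state impact measurement* (SIM). Both average the range over which one agent can move another agent's state-action function. That work asks how influence structures can be detected reliably under a given policy, and proves that its estimates converge whenever an underlying critic converges. It leaves open how much data the task requires.

Its error analysis passes through a uniformly accurate state-action function. The optimal cost of such a critic is of order $(S\tau^3+SA\tau^2)/\varepsilon^2$, even with a simulator (Arda & Eryilmaz, 2026). From one trajectory it cannot be bounded in terms of $S,A,\tau$ at all, since states may be arbitrarily rare. However, influence depends only on differences between actions, in which most of a critic's error may cancel. The question is how much cancels in the worst case.

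We answer this question up to logarithmic factors. For $S\ge\sqrt\tau$, the results read as follows.

| Task | Data | Steps $\times\,\varepsilon^2$ |
|---|---|---|
| State-action function, uniformly (Arda & Eryilmaz, 2026) | simulator | $SA\tau^2+S\tau^3$ |
| TIM, SIM or advantage (Theorems 5.2 and 6.1) | one trajectory | $SA\tau+S\tau^{3/2}$ |
| TIM $=0$ against TIM $\ge\varepsilon$, small $\varepsilon$ (Theorems 5.3 and 6.2) | one trajectory | $\sqrt{SA}\,\tau+\sqrt S\,\tau^{7/4}$ |

The main tool is an inequality for the Green functions of an arbitrary finite Markov chain. It bounds how much the statistical error of a critic can vary along a trajectory, and a random walk on rings of length $\sqrt\tau$ shows that it is sharp. Our estimator also exploits unknown, state-dependent sparsity, in which case the number of agents enters only polylogarithmically.

## 2 Related Work

Coordination graphs (Guestrin et al., 2002) record which agents' actions enter a state-action function. Kok et al. (2005) learn such graphs from data, and Wang et al. (2020) use influence to guide exploration. Anonymous (n.d.) introduces TIM and SIM and proves asymptotic guarantees. None of these works determines a sample complexity.

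The sharp bounds for average reward critics concern uniform error. Arda & Eryilmaz (2026) treat a fixed policy, and Chen et al. (2026) treat the optimal state-action function. Both obtain a cubic dependence on the relevant time scale. Closest to our viewpoint, Cheikhi & Russo (2023) show that temporal difference errors cancel in differences of values. Their bound is asymptotic and involves a trajectory crossing time, which may equal the horizon. Mou (2025) controls advantages through Sobolev bounds for elliptic diffusions. Ollivier (2018) and Liu & Olshevsky (2021) analyze temporal difference learning through the Dirichlet form. In our setting, the Dirichlet form alone yields $S\tau^2$ in place of $S\tau^{3/2}$. We are not aware of an earlier occurrence of the exponents $3/2$ and $7/4$ for these problems.

Several of our ingredients are known. These are the total variance argument (Azar et al., 2013), the comparison of entropy production with the Dirichlet form (Diaconis & Saloff-Coste, 1996), inner product tests for means (Chen & Qin, 2010), and lower bounds by slow transitions (Jin & Sidford, 2021), moment matching (Lepski et al., 1999; Cai & Low, 2011) and random signs (Paninski, 2008). We remove discounting by Richardson extrapolation. Tang et al. (2021) and Chen et al. (2026) give other ways to correct for a short horizon.

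## 3 Background

### 3.1 Multi-Agent MDP

Agents $\mathcal N=\{1,\dots,N\}$ share a state space $\mathcal S$ of size $S$ and have a finite joint action space $\mathcal A=\prod_i\mathcal A^i$. They follow a fixed policy $\pi(s,a)=\prod_i\pi^i(s,a^i)$ with $p_i:=\min_{s,a^i}\pi^i(s,a^i)>0$. We fix the influenced agent $j$ and drop its index. Given $(s_t,a_t)$, its reward $r_{t+1}$ and the state $s_{t+1}$ are drawn from an unknown law. The learner observes states, joint actions and these rewards along one trajectory with arbitrary initial state. Let $P$ be the transition matrix of the states and $\bar r(s)$ the mean reward under $\pi$.

**Assumption 3.1.** Rewards lie in $[0,1]$. The chain $P$ is irreducible with stationary distribution $d$, and $\max_s\|P^\tau(s,\cdot)-d\|_{\rm TV}\le 1/4$ for a known integer $\tau$.

This assumption is in force throughout. With $\operatorname{sp}f=\max f-\min f$, it gives $\operatorname{sp}(P^tf)\le2^{-\lfloor t/\tau\rfloor}\operatorname{sp}f$. Let $J=\sum_sd(s)\bar r(s)$ and $h=\sum_{t\ge0}P^t(\bar r-J)$, so that $\|h\|_\infty\le\operatorname{sp}h\le2\tau$. The state-action function and the advantage are
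$$Q(s,a)=\mathbb E[r_1-J+h(s_1)\mid s_0=s,a_0=a],\qquad \mathrm{Ad}(s,a)=Q(s,a)-h(s).$$
For a function $f$ of the actions, put $\operatorname{rg}_if(a)=\max_{a^i}f(a^{-i},a^i)-\min_{a^i}f(a^{-i},a^i)$.

**Definition 3.2** (Anonymous, n.d.). The SIM and TIM of agent $i$ on agent $j$ are
$$SI^i(s)=\sum_a\pi(s,a)\operatorname{rg}_iQ(s,a),\qquad TI^i=\sum_sd(s)\,SI^i(s).$$

### 3.2 Probabilistic Tools

**Theorem 3.3** (Freedman, 1975). Let $X$ be a sum of martingale differences bounded by $B$, with predictable variation $\langle X\rangle$. For all $v,x>0$,
$$\Pr\big(|X|>\sqrt{2vx}+Bx,\ \langle X\rangle\le v\big)\le2e^{-x}.$$

**Theorem 3.4** (Grothendieck; see Nesterov, 1998). If $\Sigma$ and $\Theta$ are positive semidefinite and $\Theta$ has unit diagonal, then $\sum_{z,z'}\Sigma_{zz'}\Theta_{zz'}\le\frac\pi2\max_{\|f\|_\infty\le1}f^{\top}\Sigma f$.

**Theorem 3.5** (Lepski et al., 1999; Cai & Low, 2011). There is $c_1>0$ such that, for each integer $D\ge1$, two probability measures on $[-1,1]$ have equal moments up to order $D$ and first absolute moments differing by at least $c_1/D$.

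## 4 Representations of Sparsity and Error

### 4.1 Candidate Dependency Groups

**Definition 4.1.** A family $\mathcal B$ of subsets of $\mathcal N$ is *valid* if for each $s$ there is $B\in\mathcal B$ such that $Q(s,a)$ depends on $a$ only through $a^B$. We put $A=\max_{B\in\mathcal B}|\mathcal A^B|$, where $\mathcal A^B=\prod_{i\in B}\mathcal A^i$.

The learner knows a valid family, but not which member belongs to which state. The choice $\mathcal B=\{\mathcal N\}$ is always valid and gives $A=|\mathcal A|$. If at most $k$ agents matter in each state, one can take all sets of size $k$. We write
$$\ell=\min\{S,\sqrt\tau\},\qquad \Gamma=\tau S(A+\ell),\qquad \Gamma_0=\tau\sqrt S\,(\sqrt A+\ell^{3/2}).$$

### 4.2 Variation Along the Trajectory

**Definition 4.2.** Let $F(s,s')=d(s)P(s,s')$ and $\nabla f(s,s')=f(s')-f(s)$. For functions of pairs of states, $\|\cdot\|_1$ and $\|\cdot\|_2$ are the norms of $L^1(F)$ and $L^2(F)$. For other vectors, $|\cdot|_1$ is the unweighted sum of absolute values.

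The error of a critic $\hat h$ will affect our estimates through $\|\nabla(\hat h-h)\|_1$.

## 5 Measuring and Detecting Influence in the Average Reward Setting

We cut the trajectory into three segments of length $n$, a multiple of $\tau$. For $\delta\in(0,1)$, let $L=\lceil C_0\log(2nSA\tau|\mathcal B|/\delta)\rceil$ with a large absolute constant $C_0$. We write $X\lesssim Y$ if $X\le CL^CY$ for an absolute constant $C$. All proofs are in Appendix A.

### 5.1 The Critic

Divide the first segment into blocks of length $\tau$. Let $K$ be the set of states that occur in at least $L^3$ blocks.

For $k=1,\dots,L$, put
$$\lambda_k=\frac{k^2}{8\tau L^2},\qquad\gamma_k=\frac1{1+\lambda_k},\qquad\beta_k=\prod_{l\le L,\ l\ne k}\frac{l^2}{l^2-k^2}.$$
On the second segment, solve the least-squares temporal difference equations
$$\sum_{t:\,s_t=y}\big(r_{t+1}+\gamma_k\hat V_k(s_{t+1})-\hat V_k(y)\big)=0\qquad(y\in K),\tag{1}$$
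with $\hat V_k=0$ outside $K$ and at unvisited states. The critic is $\hat h=\sum_k\beta_k\gamma_k\hat V_k$.

**Theorem 5.1.** If $n\ge\tau S\ell$, then with probability at least $1-\delta$,
$$\|\nabla(\hat h-h)\|_1\lesssim\sqrt{\tau S\ell/n}.$$

The proof separates states by how often the trajectory reaches them afresh. Where this is frequent, an entropy bound controls the increments of the error. Where it is rare, the error can be large, but each fresh arrival contributes it essentially once, however many returns follow. Balancing the two cases produces the factor $\sqrt\tau$.

### 5.2 The Total and State Impact Measurements

On the third segment, let $Y_t=r_{t+1}+\hat h(s_{t+1})-\hat h(s_t)$, and let $\hat d$ be the empirical state distribution. For $s\in K$ and $a\in\mathcal A^B$, let $\hat\pi_B(s,a)$ be the fraction of visits to $s$ with $a_t^B=a$. Let $\hat q_B(s,a)$ be the mean of $Y_t$ over these visits. Empty means are zero. Define
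$$\widehat{SI}^i(s)=\max_{B\in\mathcal B}\sum_{a\in\mathcal A^B}\hat\pi_B(s,a)\operatorname{rg}_i\hat q_B(s,a),\qquad\widehat{TI}^i=\sum_{s\in K}\hat d(s)\widehat{SI}^i(s),$$
and $\widehat{\mathrm{Ad}}=\hat q_{\mathcal N}-\hat q_\emptyset$. Outside $K$ the estimates are zero. The policy need not be known.

**Theorem 5.2.** If $n\ge\Gamma$, then with probability at least $1-\delta$, for all $i\in\mathcal N$,
$$|\widehat{TI}^i-TI^i|+\sum_sd(s)\,|\widehat{SI}^i(s)-SI^i(s)|\lesssim\frac1{p_i}\sqrt{\frac\Gamma n}.$$
If $\mathcal B=\{\mathcal N\}$, then also $\sum_{s,a}d(s)\pi(s,a)\,|\widehat{\mathrm{Ad}}-\mathrm{Ad}|(s,a)\lesssim\sqrt{\Gamma/n}$.

Each agent can run this procedure on its own rewards, so replacing $\delta$ by $\delta/N$ yields the whole influence matrix. For example, suppose that actions are binary, the $p_i$ are bounded below, and at most $k$ agents influence any agent in any state. Then $\tau S(2^k+\ell)/\varepsilon^2$ steps suffice, up to a factor polynomial in $k\log N$ and the other logarithms.

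### 5.3 Detecting Dependencies

The equality $TI^i=0$ means that agent $j$ does not depend on agent $i$. Testing this has a different complexity.

**Theorem 5.3.** Let $A=|\mathcal A|$ and suppose that $\pi^i$ is known. There is an absolute constant $C_1$ such that, for $\varepsilon\le(2SA\tau)^{-C_1}$, a test distinguishes $TI^i=0$ from $TI^i\ge\varepsilon$ with probability at least $3/4$ from a trajectory of length
$$\frac{\Gamma_0}{(p_i\varepsilon)^2}\operatorname{polylog}\frac{SA\tau}{p_i\varepsilon}.$$

### 5.4 The Discounted Setting

Consider a $\gamma$-discounted environment that restarts from a fixed distribution with probability $1-\gamma$ at each step. On its reachable states, it satisfies Assumption 3.1 with $\tau=\lceil2/(1-\gamma)\rceil$, and $d$ is the normalized discounted occupancy. The two Bellman equations show that $Q$ differs from the discounted state-action function by a constant. Therefore all three theorems apply to discounted rewards as well.

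## 6 Lower Bounds

We show optimality with two environments. Let $S\ge6$, $\tau\ge16$, $A=|\mathcal A|$ and $\mathcal A^i=\{-1,1\}$. All policies are uniform and known, and the trajectory starts in stationarity.

The states are $\mathcal X\cup\{+,-\}$, with reward $1/2$ on $\mathcal X$, reward $1$ at $+$ and reward $0$ at $-$. Put $\alpha=2/\tau$. From every state, the chain restarts uniformly in $\mathcal X$ with probability $\alpha$. At $\pm$ it otherwise stays. From $x\in\mathcal X$ it *exits* to $\pm$ with probability $\alpha$, and *moves* within $\mathcal X$ with probability $1-2\alpha$. The sign of an exit has mean $\theta_{k(x,a)}\chi(x,a)$. The label $k(x,a)\in[m]$ and the factor $\chi(x,a)\in[-1,1]$ are known, and $\theta\in[-1/2,1/2]^m$ is unknown.

### 6.1 Table Environment

Here $|\mathcal X|=S-2$, and a move leaves the state unchanged. The label is $(x,a^{-i})$ and $\chi=a^i$. Thus $m=(S-2)A/2$.

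### 6.2 Ring Environment

Let $\nu=\lfloor\min\{S-2,\sqrt\tau\}\rfloor$, $m=\lfloor(S-2)/\nu\rfloor$ and $\mathcal X=[m]\times\mathbb Z_\nu$. A move takes $(k,z)$ to $(k,z+a^i)$ with probability $\nu^2/\tau$ and otherwise stays. The label is $k$ and $\chi=\cos(2\pi z/\nu)$.

A stay on a ring reveals at most one coin flip. Yet the agent's many small steps make its TIM larger than the bias of that coin by a factor of order $\nu$.

### 6.3 Optimality

**Theorem 6.1.** There is an absolute constant $c_2>0$ with the following property. For every $T\ge\Gamma$ and every estimator based on $T$ steps, some table or ring environment satisfies
$$\Pr\Big(|\widehat{TI}^i-TI^i|\ge\frac{c_2}{\log(SA)}\sqrt{\frac\Gamma T}\Big)\ge\frac14 .$$
The same holds for the SIM and advantage errors of Theorem 5.2.

**Theorem 6.2.** Let $\varepsilon\le1/16$. A test that distinguishes $TI^i=0$ from $TI^i\ge\varepsilon$ with probability at least $3/4$ in all table and ring environments needs at least $c_3\Gamma_0/\varepsilon^2$ steps, for an absolute constant $c_3>0$.

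Consequently, measurement costs $\widetilde\Theta(\Gamma/\varepsilon^2)$ steps for every $\varepsilon$ below a constant multiple of $1/\log(SA)$. Detection costs $\widetilde\Theta(\Gamma_0/\varepsilon^2)$ steps in the range of Theorem 5.3.

## 7 Final Remarks

Influence can be measured from far less data than the state-action function that defines it. On the other hand, the single number TIM is, up to logarithms, as hard to learn as the entire advantage function. The result on advantages also applies to a single agent.

Three questions remain open. We have not optimized the logarithmic factors or the dependence on $p_i$. The upper bound for detection covers only polynomially small $\varepsilon$, and other regimes may occur at coarse accuracy. Finally, we have kept the policy fixed.

## Reproducibility Statement

This work contains no experiments. Appendix A proves the theorems of Sections 5 and 6 in order, using Section 3.2 and textbook inequalities.

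## References

Anonymous. Detecting influence structures in multi-agent reinforcement learning. Manuscript, n.d.

E. Arda and A. Eryilmaz. Sharp convergence and sample complexity of policy mirror descent for average-reward MDPs. arXiv:2610.04117, 2026.

M. G. Azar, R. Munos, and H. J. Kappen. Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. *Machine Learning*, 91, 2013.

T. T. Cai and M. G. Low. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Annals of Statistics*, 39, 2011.

S. X. Chen and Y.-L. Qin. A two-sample test for high-dimensional data with applications to gene-set testing. *Annals of Statistics*, 38, 2010.

Z. Chen, S. Wang, Z. Chen, and N. Si. Minimax-optimal average-reward RL via λ-targeted Q-learning. arXiv:2612.46828, 2026.

D. Cheikhi and D. Russo. On the statistical benefits of temporal difference learning. arXiv:2301.13289, 2023.

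P. Diaconis and L. Saloff-Coste. Logarithmic Sobolev inequalities for finite Markov chains. *Annals of Applied Probability*, 6, 1996.

D. A. Freedman. On tail probabilities for martingales. *Annals of Probability*, 3, 1975.

C. Guestrin, M. G. Lagoudakis, and R. Parr. Coordinated reinforcement learning. *ICML*, 2002.

Y. Jin and A. Sidford. Towards tight bounds on the sample complexity of average-reward MDPs. *ICML*, 2021.

J. R. Kok, P. J. 't Hoen, B. Bakker, and N. Vlassis. Utile coordination: learning interdependencies among cooperative agents. *IEEE CIG*, 2005.

O. Lepski, A. Nemirovski, and V. Spokoiny. On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields*, 113, 1999.

R. Liu and A. Olshevsky. Temporal difference learning as gradient splitting. *ICML*, 2021.

W. Mou. Statistical guarantees for continuous-time policy evaluation: blessing of ellipticity and new tradeoffs. arXiv:2502.04297, 2025.

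Y. Nesterov. Semidefinite relaxation and nonconvex quadratic optimization. *Optimization Methods and Software*, 9, 1998.

Y. Ollivier. Approximate temporal difference learning is a gradient descent for reversible policies. arXiv:1805.00869, 2018.

L. Paninski. A coincidence-based test for uniformity given very sparsely sampled discrete data. *IEEE Transactions on Information Theory*, 54, 2008.

Y. Tang, M. Rowland, R. Munos, and M. Valko. Taylor expansion of discount factors. *ICML*, 2021.

T. Wang, J. Wang, Y. Wu, and C. Zhang. Influence-based multi-agent exploration. *ICLR*, 2020.

## A Proofs

### A.1 An Inequality for Green Functions

In this subsection, $K\subset\mathcal S$ and $H\ge2$ are arbitrary, and $\gamma=1-1/H$. Let $T_\partial$ be the first time $t\ge0$ with $s_t\notin K$. For $y\in K$, define the Green function and the capacity
$$g_y(s)=\frac1{d(y)}\,\mathbb E_s\sum_{t<T_\partial}\gamma^t\mathbf 1\{s_t=y\},\qquad c(y)=\frac1{g_y(y)}.$$
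For $f$ vanishing outside $K$, put $Mf(y)=d(y)(f-\gamma Pf)(y)$ for $y\in K$. Then $Mg_y=\mathbf 1_y$ and $f=\sum_{y\in K}Mf(y)\,g_y$. Let $\bar F(s,s')=F(s,s')+F(s',s)$.

**Lemma A.1.** Suppose that $u>0$ and $\sum_sd(s)(u-Pu)_+(s)\le x$. Then $\|\nabla\sqrt u\|_2^2\le x\log(\max u/\min u)$.

*Proof.* For $v,v'>0$ we have $(\sqrt{v'}-\sqrt v)^2\le v'\log(v'/v)-v'+v$. Take $v=u(s)$ and $v'=u(s')$, and sum against $F$. Both marginals of $F$ equal $d$, so the right side becomes $\sum_sd(s)(u-Pu)(s)\log u(s)$. The positive and negative parts of $d\cdot(u-Pu)$ have equal mass, which gives the claim. □

**Lemma A.2.** Let $s,y\in K$ and $\psi_s=1-c(s)g_s$.

(a) $g_y(s)\le\min\{1/c(y),1/c(s)\}$, $\ \sum_{s'}d(s')g_y(s')\le H$, and $c(y)\ge d(y)/H$.

(b) $\|\nabla f\|_2^2\le4\sum_{y\in K}f(y)Mf(y)$ if $f$ vanishes outside $K$.

(c) $\|\nabla\sqrt{g_y+H}\|_2^2\le\log(1+1/c(y))$.

(d) $(g_y(s)-g_y(s'))_+\le\psi_s(s')g_y(s)$ for all $s'$. Moreover,
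$$\sum_{s'}F(s,s')\psi_s(s')\le c(s),\qquad\sum_{s'}\bar F(s,s')\psi_s(s')\le4c(s)\log(H+1).$$

(e) $\|\nabla g_y\|_1\le\min\big\{2S,\sqrt{8H\log(1+1/c(y))}\big\}$.

*Proof.* (a) Let $T_y$ be the hitting time of $y$. The strong Markov property gives $c(y)g_y(s)=\mathbb E_s[\gamma^{T_y};T_y<T_\partial]\le1$. Reversing paths gives $g_y(s)=g^*_s(y)$, where $g^*$ belongs to the time-reversed chain. Hence $g_y(s)\le g_s^*(s)=1/c(s)$. The other claims follow from stationarity and $\sum_t\gamma^t=H$.

(b) We have $\|\nabla f\|_2^2=2\langle f,(I-P)f\rangle_d$ and $\langle f,(I-\gamma P)f\rangle_d\ge\gamma\langle f,(I-P)f\rangle_d$, with $\gamma\ge1/2$.

(c) On $K$ we have $d\cdot(g_y-Pg_y)\le Mg_y=\mathbf 1_y$. Outside $K$ the left side is nonpositive. Apply Lemma A.1 with $x=1$.

(d) Counting only visits to $y$ from time $T_s$ on gives $g_y(s')\ge c(s)g_s(s')g_y(s)$, which is the first claim. The second is the inequality $d(s)(g_s-Pg_s)(s)\le1$ multiplied by $c(s)$.

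For the third, let $u=\psi_s+1/H$. The negative part of $d\cdot(g_s-Pg_s)$ has mass at most $1$, as its positive part does. So Lemma A.1 gives $\|\nabla\sqrt u\|_2^2\le c(s)\log(H+1)$. Since $u(s)=1/H$,
$$\psi_s(s')\le2\big(\sqrt{u(s')}-\sqrt{u(s)}\big)^2+1/H.$$
Summing against $\bar F(s,\cdot)$ gives at most $2c(s)\log(H+1)+2d(s)/H$. Now use (a).

(e) By stationarity, (d) and (a),
$$\|\nabla g_y\|_1=2\sum_{s,s'}F(s,s')(g_y(s)-g_y(s'))_+\le2\sum_{s\in K}c(s)g_y(s)\le2S.$$
With $u=g_y+H$, we also have $|\nabla g_y|=|\nabla\sqrt u|\,(\sqrt{u(s)}+\sqrt{u(s')})$. The last factor has $L^2(F)$ norm at most $2\sqrt{2H}$ by (a). Apply Cauchy–Schwarz and (c). □

The next lemma is the source of the exponent $3/2$.

**Lemma A.3.** Let $w\ge0$ on $K$ satisfy
$$\sum_yw(y)\le2H,\qquad\sum_yw(y)g_y(s)\le2H^2\quad\text{for all }s.\tag{2}$$
Put $\rho^2=\sum_yw(y)(\nabla g_y)^2$ and $\Lambda=\log(1+H+\max_K1/c)$. Then, for an absolute constant $C$,
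$$\|\rho\|_2^2\le8SH^2,\qquad\|\rho\|_1\le C\Lambda\sqrt{SH\min\{S,\sqrt H\}}.$$

*Proof.* Lemma A.2(b) gives $\|\rho\|_2^2\le4\sum_yw(y)g_y(y)$. Each summand is at most $2H^2$ by (2).

For the second bound, put
$$\rho_-(s,s')^2=\sum_yw(y)(g_y(s)-g_y(s'))_+^2,\qquad\Phi(s)^2=\sum_yw(y)g_y(s)^2.$$
Then $\rho(s,s')\le\rho_-(s,s')+\rho_-(s',s)$, so $\|\rho\|_1\le\sum_{s\in K}\sum_{s'}\bar F\rho_-$. By Lemma A.2(a) and (2), $\Phi(s)^2\le\min\{2H/c(s)^2,\,2H^2/c(s)\}$. Lemma A.2(d) therefore gives
$$\sum_{s'}\bar F(s,s')\rho_-(s,s')\le4\Lambda c(s)\Phi(s)\le4\Lambda\min\big\{\sqrt{2H},\,H\sqrt{2c(s)}\big\}.\tag{3}$$
If $S\le\sqrt H$, summing the first bound in (3) finishes the proof.

Otherwise, let $\kappa=1/(S\sqrt H)$, so that $H\le1/\kappa$. By (3), the states with $c(s)\le\kappa$ contribute at most $4\Lambda SH\sqrt{2\kappa}$. If $c(s)>\kappa$, then $g_y(s)+H\le2/\kappa$ for every $y$, and so
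$$(g_y(s)-g_y(s'))_+^2\le\frac8\kappa\big(\nabla\sqrt{g_y+H}\big)^2(s,s').$$
By Lemma A.2(c) and (2), the sum of $\bar F\rho_-^2$ over these $s$ and all $s'$ is at most $32H\Lambda/\kappa$. As $\bar F$ has mass $2$, they contribute at most $8\sqrt{H\Lambda/\kappa}$. Both contributions are $O(\Lambda\sqrt S\,H^{3/4})$. □

### A.2 Proof of Theorem 5.1 (Variation of the Critic's Error)

Here and in A.3, we intersect events whose failure probabilities sum to at most $2^{-L}$ times a fixed polynomial in $n,S,A,|\mathcal B|,L$. This is at most $\delta$ when $C_0$ is large. Put
$$b(y)=\sum_{t<\tau}P^t(y,y)\in[1,\tau],\qquad c_0(y)=d(y)/b(y).$$
From any state, the expected number of visits to $y$ in $\tau$ steps is at most $b(y)$.

**Lemma A.4.** With high probability in the above sense:

(i) $nc_0(y)\ge L^3/4$ for $y\in K$, and $nc_0(y)\le2L^3$ for $y\notin K$.

(ii) In each later segment, the empirical frequencies satisfy $|\hat d(y)/d(y)-1|\le CL/\sqrt{nc_0(y)}\le1/2$ for $y\in K$.

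*Proof.* Let $X_k$ count the visits to $y$ in block $k$. Ordering the visit times and using the Markov property gives $\mathbb EX_k^l\le l!\,b(y)^{l-1}\mathbb EX_k$ under any initial law. This is Bernstein's moment condition.

Group the blocks by their index modulo $L$. Apart from its first block, each group can be coupled with independent stationary blocks, with total failure probability at most $n2^{1-L}$. By the moment bound, each first block contributes at most $CLb(y)$ with high probability. Bernstein's inequality in each group gives
$$\Big|\sum_kX_k-\mu\Big|\le C\big(L\sqrt{\mu b(y)}+L^2b(y)\big),$$
where $\mu=nd(y)$ is the stationary mean. Given (i), this proves (ii).

The same argument, with $1$ in place of $b(y)$, applies to the indicators $\mathbf 1\{X_k>0\}$. Their stationary mean $q$ satisfies $\tau d(y)\le qb(y)\le2\tau d(y)$, as one sees by counting visits in one block and in two consecutive blocks. So their sum has stationary mean in $[nc_0(y),2nc_0(y)]$. Comparing with the threshold $L^3$ proves (i). □

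Fix $\gamma=\gamma_k$, so that $8\tau\le H\le9\tau L^2$. We use the notation of A.1, with a superscript $\mathcal S$ when $K$ is replaced by $\mathcal S$. We have $\gamma^\tau b(y)\le\sum_t\gamma^tP^t(y,y)\le b(y)/(1-\gamma^\tau)$. Hence
$$\frac{\tau c_0(y)}{2H}\le c^{\mathcal S}(y)\le2c_0(y),\qquad\text{and}\qquad c(y)\ge c^{\mathcal S}(y)\ge\frac1n\ \text{ for }y\in K.\tag{4}$$
Define
$$V(s)=\mathbb E_s\sum_{t<T_\partial}\gamma^tr_{t+1},\qquad\Delta_t=r_{t+1}+\gamma V(s_{t+1})-V(s_t),\qquad w(y)=d(y)\,\mathbb E_y\Delta_0^2.$$
Then $|\Delta_t|\le H$, and $\mathbb E_y\Delta_0=0$ for $y\in K$.

**Lemma A.5.** For any set $K$, the weights $w$ on $K$ satisfy (2) and $w\le4H^2c_0$. For all $y\in\mathcal S$, we have $d(y)\,\mathbb E_y(\Delta_0)_+\le Hc^{\mathcal S}(y)$.

*Proof.* Since $(r+\gamma V(s'))^2\le\gamma V(s')^2+2H$, we have $w\le2Hd-M(V^2)$ on $K$. Stationarity gives $\sum_KM(V^2)\ge0$, which proves the first part of (2). Summing against $g_y(s)$ gives at most $2H^2-V(s)^2$, which proves the second.

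Let $\varphi(s)=\mathbb E_s\gamma^{T_y}$. Splitting the rewards at time $T_y$ shows $V(s')\le H(1-\varphi(s'))+V(y)$. Thus $(\Delta_0)_+\le H(1-\gamma\varphi(s_1))$ when $s_0=y$. The right side has mean $Hc^{\mathcal S}(y)/d(y)$, because $\varphi=c^{\mathcal S}(y)g_y^{\mathcal S}$. Finally, $\mathbb E_y\Delta_0^2\le2H\,\mathbb E_y(\Delta_0)_+$ for $y\in K$, and $c^{\mathcal S}\le2c_0$. □

*Proof of Theorem 5.1.* Condition on a first segment satisfying Lemma A.4(i).

**Step 1: discarded states.** We have $V^{\mathcal S}-V=\sum_{y\notin K}d(y)\,\mathbb E_y[\Delta_0]\,g_y^{\mathcal S}$. By Lemma A.5, the coefficients lie in $[0,Hc^{\mathcal S}(y)]$, and here $c^{\mathcal S}(y)\le4L^3/n$. The function $x\sqrt{\log(1+1/x)}$ is increasing. So Lemma A.2(e) gives $\|\nabla(V^{\mathcal S}-V)\|_1\lesssim\tau S\ell/n$.

**Step 2: expansion.** Let $e=\hat V_k-V$. Both functions take values in $[0,H]$, so $\|e\|_\infty\le H$. For $y\in K$, define on the second segment
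$$\xi(y)=\frac1n\sum_{t:s_t=y}\Delta_t,\qquad\eta(y)=\frac\gamma n\sum_{t:s_t=y}\big(e(s_{t+1})-Pe(y)\big).$$
Equation (1) says that $\hat d\cdot(e-\gamma Pe)=\xi+\eta$ on $K$. Therefore $e=e_1+e_2$, where
$$e_1=\sum_y\xi(y)g_y,\qquad e_2=\sum_yx(y)g_y,\qquad x=(d/\hat d-1)\,\xi+(d/\hat d)\,\eta.$$

**Step 3: the linear term.** For any fixed $f$ on $K$, Theorem 3.3 and $\hat d\le2d$ give
$$\Big|\sum_yf(y)\xi(y)\Big|\lesssim\sqrt{\frac1n\sum_yw(y)f(y)^2}+\frac{\tau\|f\|_\infty}n.\tag{5}$$
Take $f(y)=\nabla g_y(s,s')$ for each pair $(s,s')$. This yields $|\nabla e_1|\lesssim\rho/\sqrt n+(\tau/n)\max_y|\nabla g_y|$. Bound the maximum by a sum, or its square by a sum of squares. Lemma A.3, Lemma A.2(b,e) and (4) then give
$$\|\nabla e_1\|_1\lesssim\sqrt{\frac{\tau S\ell}n}+\frac{\tau S\ell}n,\qquad\|\nabla e_1\|_2^2\lesssim\frac{S\tau^2}n+\frac{\tau^2}{n^2}\sum_{y\in K}\frac1{c(y)}\lesssim\frac{S\tau^2}n.\tag{6}$$

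Next take $f(y)=g_y(s)$. Since $\Phi(s)^2\le2H^2/c(s)$ and $\|f\|_\infty\le1/c(s)\le n$, we obtain $\|e_1\|_\infty\lesssim\tau$. Hence $\|e_2\|_\infty\lesssim\tau$.

Finally, $f=\mathbf 1_y$ gives $|\xi(y)|\lesssim\tau\sqrt{c_0(y)/n}$. With Lemma A.4(ii), this implies $|(d/\hat d-1)\xi|_1\lesssim S\tau/n$.

**Step 4: the nonlinear term.** Let $\omega\in\{-1,1\}^K$. Let $f$ vanish outside $K$ and take values in $n^{-1}\mathbb Z\cap[-H,H]$. There are at most $e^{SL}$ such pairs. The martingale
$$\sum_{t:s_t\in K}\omega(s_t)\big(f(s_{t+1})-Pf(s_t)\big)$$
has increments bounded by $2H$. Under Lemma A.4(ii), its predictable variation is at most $2n\|\nabla f\|_2^2$. Apply Theorem 3.3 with exponent $2SL$ to all pairs. Then take $\omega=\operatorname{sign}\eta$ and round $e$ to the grid, which changes $|\eta|_1$ and $\|\nabla e\|_2$ by at most $2/n$. Together with Step 3, we get
$$|x|_1\lesssim\sqrt{S/n}\,\|\nabla e\|_2+S\tau/n.$$
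By Lemma A.2(b), $\|\nabla e_2\|_2^2\le4\|e_2\|_\infty|x|_1\lesssim\tau|x|_1$. Using (6),
$$|x|_1\lesssim S\tau/n+\sqrt{(S\tau/n)\,|x|_1}.$$
Hence $|x|_1\lesssim S\tau/n$, and Lemma A.2(e) gives $\|\nabla e_2\|_1\lesssim\tau S\ell/n$.

**Step 5: removing the discount.** We restore the index $k$. Let
$$\Pi_k=\lambda_k(\lambda_kI+I-P)^{-1}=(1-\gamma_k)\sum_t\gamma_k^tP^t.$$
This operator multiplies spans by at most $2\tau(1-\gamma_k)\le1/4$. Since $\bar r=J+(I-P)h$, we have $\gamma_kV_k^{\mathcal S}=J/\lambda_k+h-\Pi_kh$. The partial fraction identity
$$\prod_k\frac{\lambda_k}{\lambda_k+z}=\sum_k\beta_k\frac{\lambda_k}{\lambda_k+z}$$
shows that $\sum_k\beta_k=1$ and
$$\sum_k\beta_k\gamma_kV_k^{\mathcal S}=\text{constant}+h-\Pi_1\cdots\Pi_Lh.\tag{7}$$
The last term has span at most $2\tau4^{-L}\le1/n$. Moreover,
$$|\beta_k|=\frac{2(L!)^2}{(L-k)!\,(L+k)!}\le2,$$
so $\|\hat h\|_\infty\lesssim\tau$ always. Summing Steps 1 and 4 over $k$ gives
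$$\hat h-h=\tilde e+e',\qquad\tilde e=\sum_k\beta_k\gamma_ke_{1,k},\qquad\|\nabla e'\|_1\lesssim\tau S\ell/n.\tag{8}$$
The theorem follows from (6). □

### A.3 Proof of Theorem 5.2 (TIM, SIM and Advantage)

*Proof.* For $f$ on $\mathcal A^B$, the range in coordinate $i$ is at most the sum of the absolute values along that coordinate. Its square is at most twice the sum of the squares. Since $\pi$ is a product,
$$\mathbb E_\pi\operatorname{rg}_if\le\mathbb E_\pi|f|/p_i,\qquad\mathbb E_\pi(\operatorname{rg}_if)^2\le2\,\mathbb E_\pi f^2/p_i.\tag{9}$$

**Step 1: size of the advantage.** Let $u(s)=\sum_a\pi(s,a)|\mathrm{Ad}(s,a)|$. Then $SI^i\le u/p_i$ and $u(s)\le1+\sum_{s'}P(s,s')|\nabla h(s,s')|$.

With $K$ replaced by $\mathcal S$, Lemma A.5 gives $\mathbb E_s|\Delta_0|\le4H/b(s)$, and $|\nabla V^{\mathcal S}(s_0,s_1)-\Delta_0|\le1$. Thus (7) implies $u(s)\lesssim\tau/b(s)$.

Since $V^{\mathcal S}=\sum_yd(y)\bar r(y)g_y^{\mathcal S}$, Lemma A.2(e) and (7) give $\|\nabla h\|_1\lesssim S$. Also $\|\nabla h\|_2^2=2\langle h,\bar r-J\rangle_d\le4\tau$. Therefore $\sum_sd(s)u(s)\lesssim\ell$. By Lemma A.4(i) and Cauchy–Schwarz,
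$$\sum_{s\notin K}d(s)u(s)\lesssim\frac{S\tau}n,\qquad\sum_s\sqrt{d(s)b(s)}\,u(s)\lesssim\sum_s\sqrt{\tau d(s)u(s)}\lesssim\sqrt{\tau S\ell}.\tag{10}$$

**Step 2: regression.** Condition on the first two segments. Put
$$Y_t^0=r_{t+1}+\nabla h(s_t,s_{t+1}),\qquad v(s)=\mathbb E[Y_t^2+(Y_t^0)^2\mid s_t=s].$$
By Theorem 5.1, $\|\nabla(\hat h-h)\|_2^2\lesssim\tau\|\nabla(\hat h-h)\|_1\lesssim\tau$. So $\sum_sd(s)v(s)\lesssim\tau$.

Fix $s\in K$ and $B\in\mathcal B\cup\{\emptyset\}$, and write $n_s=nd(s)$. Let $\pi_B$ be the marginal policy. Given $s_t=s$ and $a_t^B$, let $q_B$, $\tilde q_B$ and $v_B$ be the conditional means of $Y_t^0$, $Y_t$ and $Y_t^2$. Theorem 3.3 and Lemma A.4(ii) give, at each $a\in\mathcal A^B$,
$$|\hat\pi_B-\pi_B|\lesssim\sqrt{\frac{\pi_B}{n_s}}+\frac1{n_s},\qquad\hat\pi_B\,|\hat q_B-\tilde q_B|\lesssim\sqrt{\frac{\pi_Bv_B}{n_s}}+\frac\tau{n_s}.\tag{11}$$
The first bound implies $\pi_B\lesssim\hat\pi_B+1/n_s$ and $\hat\pi_B\lesssim\pi_B+1/n_s$. Also $|\hat q_B|,|\tilde q_B|,|q_B|\lesssim\tau$. Summing over $a$ yields
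$$\sum_a\pi_B|\hat q_B-q_B|\lesssim E(s):=\sqrt{\frac{Av(s)}{n_s}}+\frac{A\tau}{n_s}+\sum_{s'}P(s,s')\,|\nabla(\hat h-h)(s,s')|.$$
By Cauchy–Schwarz and Theorem 5.1, $\sum_{s\in K}d(s)E(s)\lesssim\sqrt{\Gamma/n}$. Since $q_{\mathcal N}=\mathrm{Ad}+J$ and $q_\emptyset=J$, this and (10) prove the claim about the advantage.

**Step 3: impact.** The range is a seminorm and $\pi$ is a product. So Jensen's inequality gives $\mathbb E_\pi\operatorname{rg}_iq_B\le SI^i(s)$, with equality when $Q(s,\cdot)$ depends only on $a^B$. Hence $SI^i(s)=\max_{B\in\mathcal B}\mathbb E_\pi\operatorname{rg}_iq_B$. For each $B$, (9) and (11) give
$$\sum_a\hat\pi_B\operatorname{rg}_i(\hat q_B-q_B)+\sum_a|\hat\pi_B-\pi_B|\operatorname{rg}_iq_B\lesssim E(s)/p_i,$$
where the second sum is bounded by Cauchy–Schwarz and $\mathbb E_\pi q_B^2\le v(s)$. Thus $|\widehat{SI}^i(s)-SI^i(s)|\lesssim E(s)/p_i$ on $K$. With (10), this proves the claim about SIM.

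Since $\hat d\le2d$ on $K$, the TIM error is at most twice the SIM error plus $\sum_{s\in K}|\hat d(s)-d(s)|\,u(s)/p_i$. Lemma A.4(ii) gives $|\hat d-d|\lesssim\sqrt{db/n}$, and (10) finishes the proof. □

### A.4 Proof of Theorem 5.3 (Detection)

*Proof.* Take $\mathcal B=\{\mathcal N\}$, $\delta=n^{-10}$ and $R=\lceil n^{1/4}\rceil$. We write $\mathrm{poly}$ for quantities that are $\lesssim(SA\tau)^C$, with $C$ independent of $C_1$. The value of $n$ chosen in Step 4 exceeds any fixed power of such a quantity once $C_1$ is large.

**Step 1: independent rounds.** Use one segment to construct $K$. Then run $3R$ rounds, each with a critic segment and an evaluation segment. Before each of these segments, discard $L\tau$ steps. At a cost of $6R2^{-L}$ in probability, we may assume that they are stationary, independent, and independent of $K$. Condition on a set $K$ satisfying Lemma A.4(i).

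Define vectors indexed by $z=(s,a)$:
$$\zeta_t(s,a)=\mathbf 1\{s_t=s,\ a_t^{-i}=a^{-i}\}\big(\mathbf 1\{a_t^i=a^i\}-\pi^i(s,a^i)\big),\qquad Z=\mathbb E[\zeta_tY_t^0].$$
Then $|\zeta_t|_1\le2$ and
$$Z(s,a)=d(s)\pi(s,a)\Big(Q(s,a)-\sum_{\tilde a^i}\pi^i(s,\tilde a^i)Q(s,a^{-i},\tilde a^i)\Big).$$
Thus $TI^i=0$ implies $Z=0$. By (9), $TI^i\ge\varepsilon$ implies $|Z|_1\ge\varepsilon':=p_i\varepsilon$. Each round outputs $X=\frac1n\sum_t\zeta_tY_t$, computed on its evaluation segment with its own critic.

**Step 2: the noise in one round.** Put $\mathcal Lf=\mathbb E[\zeta_t\nabla f(s_t,s_{t+1})]$ for fixed $f$, so that $|\mathcal Lf|_1\le2\|\nabla f\|_1$. Using (8), write $X=Z+W_1+W_2+W_3+W_4$, where
$$W_1=\frac1n\sum_t\big(\zeta_tY_t^0-\mathbb E[\zeta_tY_t^0\mid s_t]\big),\qquad W_2=(\hat d/d-1)Z,\qquad W_3=\mathcal L\tilde e,$$
$$W_4=\mathcal Le'+\Big(\frac1n\sum_t\zeta_t\nabla(\hat h-h)(s_t,s_{t+1})-\mathcal L(\hat h-h)\Big).$$
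The first three have mean zero. For a random vector $W$, define
$$\mathsf s(W)=\sum_z\sqrt{\operatorname{Var}W(z)},\qquad\mathsf w(W)=\max_{\|f\|_\infty\le1}\sqrt{\operatorname{Var}\langle f,W\rangle}\le\mathsf s(W).$$

We use two variance bounds. First, a stationary average of a function $f$ of one transition has variance at most $C\tau\,\mathbb Ef^2/n$. Indeed, interpolation between $L^1$ and $L^\infty$ bounds the norm of $P^t$ on centered functions in $L^2(d)$ by $2\cdot2^{-\lfloor t/\tau\rfloor/2}$.

Second, $\operatorname{Var}\hat d(s)\le4d(s)b(s)/n$. Indeed, grouping terms in blocks of length $\tau$ shows that $f=\sum_tP^t(\mathbf 1_s-d(s))$ has span at most $2b(s)$. So every partial sum $\sum_{t<k}(P^t(s,s)-d(s))=(f-P^kf)(s)$ is at most $2b(s)$.

We now bound the four terms.

- $W_1$ is an average of martingale differences, and $\mathbb E(Y_t^0)^2\lesssim\tau$. So $\mathsf s(W_1)^2\lesssim SA\tau/n$ and $\mathsf w(W_1)^2\lesssim\tau/n$.
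- For $W_2$, note that $\sum_a|Z(s,a)|\le2d(s)u(s)$. The second variance bound and (10) give $\mathsf s(W_2)^2\lesssim\tau S\ell/n$. The first, with $\sum_sd(s)u(s)^2\lesssim\tau$, gives $\mathsf w(W_2)^2\lesssim\tau^2/n$. Taking the smaller bound, $\mathsf w(W_2)^2\lesssim\tau\ell^2/n$.
- For $W_3$, fix a discount factor. The $\xi(y)$ are uncorrelated with variances $w(y)/n$. Minkowski's inequality gives $\mathsf s(\mathcal Le_1)\le2\|\rho\|_1/\sqrt n$. Also $\mathsf w(\mathcal Le_1)^2\le\frac4n\sum_yw(y)\|\nabla g_y\|_1^2$. Summing over discount factors, Lemmas A.3 and A.2(e) give $\mathsf s(W_3)^2\lesssim\tau S\ell/n$ and $\mathsf w(W_3)^2\lesssim\tau\ell^2/n$.
- For $W_4$, use (8), the first variance bound and $\|\nabla(\hat h-h)\|_2^2\le\mathrm{poly}/\sqrt n$. They give $\mathbb E|W_4|_1^2\le\mathrm{poly}\cdot n^{-3/2}$. The failure event of probability $n^{-10}$ is negligible, since $\|e_1\|_\infty\le Hn$ always.

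Hence $\mathsf s(W_k)\mathsf w(W_k)\lesssim\Gamma_0/n$ for every $k$, and $|\mathbb EX-Z|_1\le\mathrm{poly}\cdot n^{-3/4}$.

We also have $\mathbb E|X-Z|_1^4\le\mathrm{poly}/n^2$. For $\mathbb E[X\mid\hat h]-Z=\mathcal L(\hat h-h)$, this follows from Theorem 5.1. Given $\hat h$, the Poisson equation writes each coordinate of $n(X-\mathbb E[X\mid\hat h])$ as a martingale plus a boundary term. The increments and the boundary term are at most $\mathrm{poly}$, so Azuma's inequality gives the claim.

**Step 3: weights.** Call a probability vector $\mu$ admissible if $\mu\ge1/(5SA)$, and put
$$\|\Sigma\|_\mu^2=\sum_{z,z'}\frac{\Sigma_{zz'}^2}{\mu(z)\mu(z')}.$$
Let $\mu$ be the average of the uniform vector and the four vectors $\sqrt{\operatorname{Var}W_k(\cdot)}/\mathsf s(W_k)$, using the uniform vector when $\mathsf s(W_k)=0$. Apply Theorem 3.4 to the covariance and correlation matrices of $W_k$, omitting constant coordinates. It gives
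$$\|\operatorname{Cov}W_k\|_\mu^2\le\tfrac{25\pi}2\,\mathsf s(W_k)^2\mathsf w(W_k)^2.$$
Now $\Sigma:=\operatorname{Cov}X\preceq4\sum_k\operatorname{Cov}W_k$, and the norm is monotone on positive semidefinite matrices. So $\|\Sigma\|_\mu\lesssim\Gamma_0/n$.

Let $\hat\Sigma$ be the sample covariance of the first $R$ rounds, and let $\hat\mu$ minimize $\|\hat\Sigma\|_\mu$ over admissible $\mu$. By the fourth moment bound and Markov's inequality, with probability at least $0.99$, all admissible $\mu$ satisfy $\|\hat\Sigma-\Sigma\|_\mu\le\mathrm{poly}/(n\sqrt R)\le1/n$. On this event, $\|\Sigma\|_{\hat\mu}\lesssim\Gamma_0/n$.

**Step 4: the test.** Let $\bar X$ and $\bar X'$ be the means of the other two groups of $R$ rounds. Put $\Psi=\sum_z\bar X(z)\bar X'(z)/\hat\mu(z)$. Given $\hat\mu$, its mean is $\Psi_0=\sum_z(\mathbb EX(z))^2/\hat\mu(z)$. Its variance is at most $2\Psi_0\sigma+\sigma^2$, where $\sigma=\|\Sigma\|_{\hat\mu}/R$.

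Choose $n$ so that $nR$ equals $\Gamma_0/\varepsilon'^2$ times a polylogarithmic factor large enough to give $\sigma\le10^{-3}\varepsilon'^2$. Then $n^{-3/4}\le2\varepsilon'^{6/5}$. For large $C_1$, it follows that $|\mathbb EX-Z|_1\le\varepsilon'/(100\sqrt{SA})$.

If $Z=0$, then $\Psi_0\le5SA\,|\mathbb EX|_1^2\le10^{-3}\varepsilon'^2$. If $|Z|_1\ge\varepsilon'$, then $\Psi_0\ge|\mathbb EX|_1^2\ge0.98\,\varepsilon'^2$. By Chebyshev's inequality, thresholding $\Psi$ at $\varepsilon'^2/2$ errs with conditional probability below $0.02$. The total error probability is below $1/4$, and the trajectory has length $O(R(n+L\tau))$. □

### A.5 Proof of Theorem 6.1 (Lower Bound for Measurement)

*Proof.* **Step 1: the value of TIM.** Both environments are irreducible and have at most $S$ states. Restarts give Assumption 3.1, since $(1-\alpha)^\tau<1/4$. For every $\theta$, the distribution $d$ is uniform on $\mathcal X$ with total mass $1/2$, and $d(\pm)=1/4$. Thus $J=1/2$.

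Substitution in the Poisson equation verifies the following formulas. In both environments, $h(\pm)=\pm1/(2\alpha)$ and
$$Q(x,a)=\tfrac12\theta_{k(x,a)}\chi(x,a)+(1-2\alpha)\,\mathbb E[h(x')\mid x,a],$$
where $x'$ is the result of a move. In the table environment, $h=0$ on $\mathcal X$, so $\operatorname{rg}_iQ=|\theta_k|$. In the ring environment, put $\phi=2\pi/\nu$. Then $h(k,z)=\kappa\theta_k\cos(\phi z)$ with
$$\frac1{2\kappa}=1-(1-2\alpha)\Big(1-\frac{\nu^2}\tau(1-\cos\phi)\Big)\le\frac{4+2\pi^2}\tau\le\frac{24}\tau.$$
Hence
$$\operatorname{rg}_iQ=2\kappa(1-2\alpha)\frac{\nu^2}\tau\,|\theta_k|\,\sin\phi\,|\sin\phi z|.$$
Since $\nu\ge4$, we have $\sin\phi\ge4/\nu$, and $|\sin\phi z|$ has average at least $1/2$. In both environments, therefore,
$$TI^i=\frac Gm\sum_k|\theta_k|,\tag{12}$$
where $G$ does not depend on $\theta$. We have $G=1/2$ for the table and $G\ge\nu/32$ for the ring. For the ring, also $\nu\ge\ell/2$ and $m\ge S/(3\nu)$.

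**Step 2: reduction to coins.** Erase the rewards and identify $+$ with $-$. The law of the erased trajectory does not depend on $\theta$. Given this trajectory, each exit sign can be generated as a $\pm1$ coin of mean $\theta_k$ times an independent sign of mean $\chi$. We may give the learner these coins.

Let $n_k$ be the number of exits with label $k$. Starting from $d$ or from $\pm$, the law of the state at any time is constant on $\mathcal X$. So an exit with label $k$ at a given time has probability at most $\alpha/m$, also conditionally on such exits at given earlier times. Consequently,
$$\mathbb E\binom{n_k}l\le\binom Tl\Big(\frac\alpha m\Big)^l.\tag{13}$$
Relative to fair coins, the coins $x_1,\dots,x_{n_k}$ have density $\sum_{I\subset[n_k]}\theta_k^{|I|}\prod_{t\in I}x_t$. These products are orthonormal.

**Step 3: two priors.** Let $\vartheta^2=m/(4\alpha T)$. Since $T\ge\Gamma\ge\tau m$, we have $\vartheta\le1/2$. Take the measures of Theorem 3.5 with $D=\lceil\log_2(8m)\rceil$ and scale them by $\vartheta$. Draw the $\theta_k$ independently, all from the first or all from the second.

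Given the erased trajectory, different labels are independent. By orthonormality, the two laws for label $k$ have total variation distance at most $\big(\sum_{l>D}\binom{n_k}l\vartheta^{2l}\big)^{1/2}$. By (13) and Jensen's inequality, its mean is at most $2^{-D}$. So the two laws of the data are within $1/8$, and the error probabilities of any test between them sum to at least $7/8$.

By (12), the prior means of $TI^i$ differ by at least $c_1G\vartheta/D$. Suppose that $m$ exceeds a suitable absolute constant $m_0$. Then Chebyshev's inequality shows that, under each prior, $TI^i$ is within $c_1G\vartheta/(4D)$ of its mean with probability at least $7/8$. Suppose that an estimator had error below $c_1G\vartheta/(4D)$ with probability above $3/4$ for every $\theta$. Thresholding it would give a test with error sum at most $3/4$, a contradiction.

If $m\le m_0$, compare $\theta=0$ with $\theta=(\vartheta,0,\dots,0)$. The same expansion bounds the distance by $\frac12(\sum_{l\ge1}4^{-l})^{1/2}<1/2$, while the TIM values differ by at least $G\vartheta/m_0$.

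In either case, some $\theta$ forces an error of order at least $G\sqrt{\tau m/T}/\log(SA)$ with probability at least $1/4$. Now $G^2m$ is of order at least $SA$ for the table and $S\ell$ for the ring. Choosing the larger proves the claim for TIM.

Within each environment, $d$ and $\pi$ are known. By (9), an estimator of SIM or of the advantage yields an estimator of TIM with at most twice its error. This proves the remaining claims. □

### A.6 Proof of Theorem 6.2 (Lower Bound for Detection)

*Proof.* Let $\vartheta=\varepsilon/G$, which is at most $1/2$ because $G\ge1/8$. Compare $\theta=0$ with independent uniform $\theta_k\in\{-\vartheta,\vartheta\}$. By (12), the TIM values are $0$ and $\varepsilon$. Given the erased trajectory, the likelihood ratio of the coins has second moment
$$\prod_k\sum_l\binom{n_k}{2l}\vartheta^{4l}\le e^{\Xi},\qquad\Xi=\vartheta^4\sum_k\binom{n_k}2.$$
The conditional total variation distance is therefore at most $\min\{1,\frac12\sqrt{e^\Xi-1}\}\le\sqrt\Xi$. By (13), its mean is at most $\sqrt2\,\vartheta^2T/(\tau\sqrt m)$.

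A test with the stated success probability requires distance at least $1/2$. Hence $T\ge\tau\sqrt m\,G^2/(3\varepsilon^2)$. Finally, $\sqrt m\,G^2$ is of order at least $\sqrt{SA}$ for the table and $\sqrt S\,\ell^{3/2}$ for the ring. □
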